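# Whom Does DECA Follow? Consensus Feedback Turns Decentralized Block-Wise Adam into an Indirect Election

Claude

*Autonomous unpublished manuscript*

## Abstract

DECA is a decentralized block-wise Adam method that feeds each client's normalized displacement back into both moment estimates. This feedback, called *block-wise moment approximation* (BMA), is meant to counter client drift. We ask whose gradients the network follows once BMA is on. For hierarchical networks, small exact gradients and long block visits, we prove that each visit is an indirect election. The signs of the first gradients are the votes, and the block moves according to their *recursive* majority. Consequently, two clients out of arbitrarily many can dictate the trained model. Moreover, for every condition number $\kappa>1$, DECA can stall at a nonstationary point even though all local objectives are strongly convex and have the same minimizer. The cause is BMA itself: without it, the method converges on all such problems and all connected networks when $\kappa<3+2\sqrt2$, and this constant is sharp. A nine-client example separates the two variants at DECA's published moment parameters and visit length.

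## 1 Introduction

Block-wise Adam [2] saves memory in full-parameter fine-tuning by keeping optimizer state for one block at a time. Yuan et al. [1] bring it to peer-to-peer networks with DECA. Their main new component is BMA, which builds on quasi-global momentum [3]. After each gossip step, a client normalizes the displacement of the active block and mixes it into both Adam moments.

Adaptive methods with local second moments can be biased by heterogeneous data [4, 5, 6]. The standard counterexamples use conflicting minimizers [4] or nonconvex local losses [5]. They do not show whether BMA repairs this bias, or what it does when the clients agree about the solution.

In this paper, we ask **which aggregation rule BMA implements**. The normalized displacement keeps unit length as the gradients shrink, so near a solution a client mostly reinforces its current motion. When its neighbors reverse that motion, it changes sides and passes their preference on at full strength. Local majorities thus erase local minorities before the rest of the network hears from them. Our contributions are the following.

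- **The aggregation rule.** On hierarchical networks, DECA becomes sign descent with a recursive majority vote, for all moment parameters in $(0,1)$. Its bias can be of order $\sqrt N$ times the heterogeneity of the $N$ clients. Without BMA, this factor is a constant.
- **Failure without conflicting minimizers.** Without BMA, the critical condition number for problems with a common minimizer is exactly $3+2\sqrt2\approx5.83$. With BMA, it tends to $1$ as block visits get longer.
- **An explicit separation.** With nine clients, 48 steps per visit and condition number $5.1$, DECA fails with BMA and converges without it.

Sec. 2 gives the model, Sec. 3 the networks, and Sec. 4 the main results. Sec. 5 presents the nine-client instance. Secs. 6 and 7 discuss earlier work and limitations. All proofs are in the appendices.

## 2 System Model and Preliminaries

There are $N$ clients with objectives $f_i:\mathbb R^d\to\mathbb R$, and $\mathcal F=\frac1N\sum_i f_i$. The mixing matrix $W$ is symmetric and doubly stochastic, with a simple eigenvalue $1$ and all other eigenvalues in $(-1,1)$. Gradients are exact, and all clients start from the same model $x^{[0]}$.

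The coordinates are split into $B$ blocks. Each *round* visits the blocks in order, and each *visit* has $R$ steps during which the other blocks are frozen. We write $\bar x^{[t]}$ for the average model at the start of round $t$.

Let $\alpha_1,\alpha_2\in(0,1)$ and $\epsilon>0$ be the Adam parameters. BMA is *on* if $\beta_1,\beta_2\in(0,1)$ and *off* if $\beta_1=\beta_2=1$. The latter is the ablation "w/o BMA" of [1]. Put

$$p=\alpha_1\beta_1,\qquad q=\alpha_2\beta_2,\qquad a=\frac{\alpha_1(1-\beta_1)}{1-p},\qquad c=\frac{\alpha_2(1-\beta_2)}{1-q}.$$

Let $x_i^r$ be client $i$'s copy of the active block at step $r$, and $g_i^r$ its block gradient at its own model. In terms of the intermediate moments, Algorithm 1 of [1] reads

$$
\begin{aligned}
M_i^r&=pM_i^{r-1}+(1-p)\big(a h_i^{r-1}+(1-a)g_i^r\big),\\
V_i^r&=qV_i^{r-1}+(1-q)\big(c (h_i^{r-1})^2+(1-c)(g_i^r)^2\big),\\
u_i^r&=\frac{M_i^r/(1-\alpha_1^{r+1})}{\sqrt{V_i^r/(1-\alpha_2^{r+1})}+\epsilon},\\
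x_i^{r+1}&=\sum_j w_{ij}(x_j^r-\gamma u_j^r),\qquad
h_i^r=\frac{x_i^r-x_i^{r+1}}{\|x_i^r-x_i^{r+1}\|},
\end{aligned}\tag{1}
$$

for $0\le r<R$. Operations are coordinatewise, and $M_i^{-1}=V_i^{-1}=h_i^{-1}=0$ at every visit. If a displacement vanishes, we take $h_i^r$ to be the normalized all-ones vector. Note that $u_i^0=\phi(g_i^0)$, where $\phi(g)=g/(|g|+\epsilon)$.

If $x^\star$ minimizes $\mathcal F$, we measure heterogeneity by $\zeta^2=\frac1N\sum_i\|\nabla f_i(x^\star)\|^2$. An instance is **$\kappa$-aligned** if all $f_i$ are $\mu$-strongly convex and $L$-smooth with $L/\mu\le\kappa$, and $\zeta=0$. DECA *solves* it if, from every initial model,

$$\lim_{\gamma\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\|\bar x^{[t]}-x^\star\|^2=0 .$$

The **critical condition number** $\kappa_R$ is the infimum of those $\kappa$ for which some $\kappa$-aligned instance is not solved, on some network and with some block partition.

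## 3 Our Construction

### 3.1 Overview

The scaled displacement $z^r=(x^r-x^{r+1})/\gamma$ satisfies

$$z^{r+1}=W(z^r+u^{r+1}-u^r).$$

This is the dynamic average consensus recursion [11], so $z$ tracks the average *update*. For a scalar block with small gradients, BMA in turn makes $u_i$ follow the sign of $z_i$. A tightly connected group therefore becomes unanimous. On a slower time scale it acts as one voter, weighted by its size.

### 3.2 Network Design

A *hierarchy* is a strictly coarsening sequence of partitions $\mathcal P_0,\dots,\mathcal P_K$ of the clients, from the singletons to a single cluster. The *children* of $C\in\mathcal P_\ell$ are the clusters of $\mathcal P_{\ell-1}$ that it contains. The hierarchy has *margin* $\nu\in(0,1]$ if

$$\Big|\sum_{D\text{ child of }C}\pm|D|\Big|\ge\nu|C|$$

for all clusters $C$ at levels $\ell\ge1$ and all choices of signs.

Given votes $\sigma\in\{\pm1\}^N$, set $\sigma_{\{i\}}=\sigma_i$ and $\sigma_C=\operatorname{sign}\sum_D|D|\sigma_D$. The value at the top is $\operatorname{Maj}(\sigma)$, an odd and monotone function. A set of clients is *winning* if its unanimous vote determines $\operatorname{Maj}$. The *recursive median* of numbers $b_1,\dots,b_N$ is

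$$\operatorname{med}(b)=\min\{y:\{i:b_i\le y\}\text{ is winning}\}.$$

For vectors it is taken coordinatewise.

Let $J_\ell$ be the matrix that averages within the clusters of $\mathcal P_\ell$. For a positive multiple $m$ of $8$, define

$$W=I-\sum_{\ell=1}^K m^{-2\ell}(I-J_\ell).\tag{2}$$

This is a valid mixing matrix whose links get weaker at each level.

## 4 Analysis

Our results with BMA use three assumptions.

**Assumption 4.1 (Smoothness).** Each $\nabla f_i$ is Lipschitz.

**Assumption 4.2 (Optimizer).** BMA is on, $\epsilon\le c/1000$, and each block is one coordinate.

**Assumption 4.3 (Network).** The matrix $W$ is given by (2) for a hierarchy with margin $\nu$, and

$$0<G\le\frac{\nu ac\sqrt{1-c}}{64},\qquad m\ge \frac{C_0N^2}{G},\qquad R\ge m^{2K+2}.$$

Here $C_0$ is a sufficiently large constant depending only on $\alpha_1,\alpha_2,\beta_1,\beta_2$.

Both parameter sets in [1] have $c>0.49$ and $\epsilon=10^{-8}$. Larger blocks are treated in Remark 4.8. Define

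$$\lambda=\frac{a}{\sqrt c+\epsilon},\qquad \delta=\frac{20G\epsilon}{c}\le\frac G{50}.$$

**Theorem 4.4 (Each visit is an indirect election).** *Under Assumptions 4.1–4.3, the following holds for all sufficiently small $\gamma$, uniformly in $t$. Suppose that $\|\nabla f_i(\bar x^{[t']})\|_\infty\le G/2$ for all $i$ and all $t'\le t$. Then for each block $k$,*

$$\bar x_k^{[t+1]}=\bar x_k^{[t]}-\gamma R\,\lambda_{t,k}\operatorname{Maj}(\sigma),\qquad \lambda_{t,k}\in[\lambda/2,\,2\lambda],$$

*where $\sigma\in\{\pm1\}^N$ satisfies $\sigma_i=\operatorname{sign}\nabla_kf_i(\bar x^{[t]})$ whenever $|\nabla_kf_i(\bar x^{[t]})|\ge\delta$.*

The theorem needs no convexity. It also accounts for the disagreement that remains frozen in a block between visits.

**Corollary 4.5 (The limit is the recursive median).** *Under Assumptions 4.2 and 4.3, let $f_i(x)=\frac12\|x-b_i\|^2$ with $\|x^{[0]}-b_i\|_\infty\le G/5$. For all sufficiently small $\gamma$,*

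$$\limsup_{t\to\infty}\|\bar x^{[t]}-\operatorname{med}(b)\|_\infty\le2\delta .$$

*For every $N\ge3$ there is a hierarchy with margin $1/3$ in which two clients form a winning set. On it, DECA can start at $x^\star$ and settle at distance $\zeta\sqrt{(N-2)/2}$ from $x^\star$, up to $2\delta$.*

The next theorem removes the conflict between minimizers. Each block is given to a different small winning set, so that each client belongs to few of these sets.

**Theorem 4.6 (With BMA, the critical condition number tends to 1).** *Let Assumption 4.2 hold. Let $K\ge4$, $N=B=3^K$ and $\theta=2(2/3)^{K/2}$. Use the complete ternary hierarchy, with $\nu=1/3$ and $G,m,R$ as in Assumption 4.3. There are a $\frac{1+\theta}{1-\theta}$-aligned instance and an open set of initial models such that, for all sufficiently small $\gamma$,*

$$\nabla_k\mathcal F(\bar x^{[t]})\ge G/8\qquad\text{for all }k\text{ and all }t.$$

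*Consequently, $\kappa_R\le1+\exp(-\Omega(\sqrt{\log R}))$ as $R\to\infty$.*

To attribute these effects to BMA, we determine what happens without it.

**Theorem 4.7 (Without BMA, it equals $3+2\sqrt2$).** *Let BMA be off. Let all $f_i$ be $\mu$-strongly convex and $L$-smooth, and put $\bar\mu=\frac{L+\mu}2$, $\theta=\frac{L-\mu}{L+\mu}$ and $\Gamma=\frac12-\theta^2$.*

*(i) Suppose $L/\mu<3+2\sqrt2$, that is, $\Gamma>0$. For every network, partition and $R$, and all sufficiently small $\gamma$,*

$$\frac1T\sum_{t<T}\|\bar x^{[t]}-x^\star\|^2\le\frac{4\zeta^2}{\Gamma^2\bar\mu^2}+O\Big(\frac1{\gamma T}+\gamma\Big),$$

*with an implied constant independent of $\gamma$ and $T$.*

*(ii) For every $\kappa>3+2\sqrt2$ there are a quadratic $\kappa$-aligned instance and an initial model for which $\|\bar x^{[t]}\|\to\infty$ for every $\gamma\le1$.*

*Hence $\kappa_R=3+2\sqrt2$ for every $R$.*

For the instances of Corollary 4.5, part (i) bounds the limiting root-mean-square error by $4\zeta$, for every $N$. For those of Theorem 4.6 with $K\ge6$, it gives the rate $O(1/\sqrt T)$.

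**Remark 4.8 (Larger blocks).** The examples embed into blocks of size $n$. Let the columns of $E$ be the normalized indicator vectors of the blocks. Use the objectives $f_i(E^\top x)+\frac12\|x-EE^\top x\|^2$, and start in the range of $E$. The coordinates in each block then stay equal, and $E^\top x$ follows (1) with $\gamma\sqrt n$ and $\epsilon\sqrt n$ in place of $\gamma$ and $\epsilon$. At the parameters of [1], this covers $n\le2\cdot10^9$.

**Remark 4.9 (Relation to the guarantee in [1]).** The objectives in Theorem 4.6 are $\frac12\|x\|^2$ plus a function with bounded gradient. Replacing the quadratic by a Huber function with a large radius leaves the trajectory unchanged and makes Assumptions 4.1–4.3 of [1] hold. Thus the rate $O(1/\sqrt{TBR})$ in [1, Corollary 4.6] cannot hold under those three assumptions alone. That paper also imposes a condition on the trajectory at block transitions, about which we make no claim.

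## 5 A Concrete Instance

Theorem 4.6 uses weak links and long visits. A strict separation needs neither. Take nine clients in three triples, with $w_{ij}=5/27$ within a triple (including $i=j$) and $w_{ij}=2/27$ otherwise. The second eigenvalue is $1/3$. Use nine scalar blocks and the classification settings of [1]:

$$\alpha_1=\beta_1=0.9,\qquad\alpha_2=\beta_2=0.999,\qquad\epsilon=10^{-8},\qquad R=48 .$$

**Theorem 5.1.** *There is a $5.1$-aligned instance with $x^\star=0$ such that, for all sufficiently small $\gamma$, if $x^{[0]}$ lies in the box $\|x-10^{-3}\mathbf 1\|_\infty\le2\cdot10^{-6}$, then so does every $\bar x^{[t]}$. With BMA off, DECA solves the same instance.*

In every block, four clients outvote the other five.

## 6 Related Work

The closest negative results are those of Chen et al. for DADAM [4] and local AMSGrad [5]. Liu [6] gives a recent counterexample for mixtures of local and global preconditioners. These failures come from clients using different preconditioners. Theorem 4.7 shows that, in our setting, this mechanism is harmless on aligned instances with $\kappa<3+2\sqrt2$. The failure in Theorem 4.6 therefore has a different cause. For scalar Polyak step sizes, convergence under interpolation is known [9].

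The small-step limit of Adam is a sign flow [8], and sign descent with a majority vote follows the median gradient [7]. Lin et al. [3] introduced quasi-global momentum, including an Adam variant with a normalized displacement. Their theory concerns the SGD version, and [10] studies such momentum with primal averaging. Alignment with one's own displacement also appears in models of collective cell motion [16].

Recursive majority, its small winning sets and their even distribution over voters are classical in quorum systems [12, 13]. The recursive median is a weighted form of the remedian [14]. Peleg [17] surveys minority control under local majority rules. Our separation of time scales follows the idea of Simon and Ando [15]. To our knowledge, it was not previously known that moment feedback implements such a rule, or that it can destroy convergence at condition numbers arbitrarily close to one.

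## 7 Conclusion

In the regime studied here, BMA does make the clients agree on a direction, but a vanishing fraction of them may have chosen it. This lowers the critical condition number from $3+2\sqrt2$ to $1$ in the limit of long visits.

These are worst-case results for exact gradients, small steps, and blocks whose coordinates move together. They do not contradict the empirical gains reported in [1]. We have not determined the rule on general graphs, or the exact value of $\kappa_R$ with BMA for fixed $R\ge2$.

## Appendix A. Proof of Theorem 4.4

### A.1 Preliminary Lemmas

The first two lemmas hold on every network, with BMA on or off.

**Lemma A.1 (Bounded motion).** *There is $C_1$, independent of $\gamma$, $t$ and the objectives, such that every local model in round $t$ is within $C_1\gamma$ of $\bar x^{[t]}$.*

*Proof.* Each coordinate of $M_i^r$ is a linear combination of at most $2R$ numbers, and $V_i^r$ contains the square of each with a positive weight. By Cauchy–Schwarz, the entries of $u_i^r$ are bounded in terms of $R$ and the moment parameters. So the average moves by $O(\gamma)$ per round. A block's disagreement starts at zero and is constant while the block is frozen. At each active step it grows by $O(\gamma)$ and is then contracted by a fixed factor. Hence it stays $O(\gamma)$. ∎

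**Lemma A.2 (Displacement identities).** *For a scalar block, let $z^r=(x^r-x^{r+1})/\gamma$ and $\pi^r=(I-W)x^r/\gamma$ in $\mathbb R^N$. Then*

$$z^r=Wu^r+\pi^r,\qquad z^{r+1}=W(z^r+u^{r+1}-u^r),$$
$$\pi^{r+1}=\pi^r-(I-W)z^r=W(z^r-u^r)=W\pi^r-(I-W)Wu^r .$$

*Proof.* The first identity restates $x^{r+1}=W(x^r-\gamma u^r)$. Applying $I-W$ to $x^{r+1}=x^r-\gamma z^r$ and substituting the first identity gives the second line. Finally, use $z^{r+1}=Wu^{r+1}+\pi^{r+1}$. ∎

For the rest of Appendix A, implied constants depend only on $\alpha_1,\alpha_2,\beta_1,\beta_2$, and vector errors are in the maximum norm. Put $\tau=2G/c$ and $\eta=K/m$. Since $\lambda\ge a/2$ and $K\le N$,

$$4\tau\le\frac{\nu a\sqrt{1-c}}8\le\frac{\nu\lambda}4,\qquad \eta\le\frac{G}{C_0N}.\tag{3}$$

We choose $C_0$ so that every $O(\eta)$ term below is smaller than $\min\{\tau,\ a(1-p)/N\}$.

**Lemma A.3 (Response of one client).** *Suppose that during a visit*

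$$|g_i^r|\le G,\qquad |g_i^r-g_i^0|\le 1/(mR).\tag{4}$$

*Put $g_i=g_i^0$, $\vartheta=\max\{\alpha_1,\alpha_2\}$, and*

$$n_i=\sqrt{c+(1-c)g_i^2}+\epsilon,\quad U_i(y)=\frac{ay+(1-a)g_i}{n_i},\quad H_i^r=(1-p)\sum_{l=0}^{r-1}p^{r-1-l}h_i^l .$$

*Then, for $\sigma\in\{\pm1\}$:*

1. *$u_i^r=O(1)$, and $u_i^r=U_i(H_i^r)+O(\vartheta^r+1/(mR))$ for $r\ge1$.*
2. *$|U_i(\sigma)-\lambda\sigma|\le\tau$.*
3. *If $r\ge1$ and $h_i^0=\dots=h_i^{r-1}=\sigma$, then $\sigma u_i^r\ge4\tau$.*
4. *If $\sigma g_i\ge8\tau\epsilon$, then $\sigma u_i^0\ge4\tau$.*

*Proof.* (1) We have $|u_i^0|\le1$ and $|M_i^r|\le1$. Since $(h_i^l)^2=1$ for $l\ge0$, also $V_i^r\ge(1-q)c$ for $r\ge1$. Unrolling (1) gives $M_i^r=aH_i^r+(1-a)g_i$ and $V_i^r=c+(1-c)g_i^2$, up to the stated error. Both bias corrections are $1+O(\vartheta^r)$.

(2) Since $0\le n_i-(\sqrt c+\epsilon)\le G$, the difference is at most $G/\sqrt c+G/c\le\tau$.

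(3) We have $\sigma M_i^r\ge(1-p^r)(a-2G)\ge(1-p^r)a/2$ and $1-p^r\ge(1-\alpha_1^{r+1})/2$. As $q\le\alpha_2$,

$$\frac{V_i^r}{1-\alpha_2^{r+1}}\le\frac{1-q^{r+1}}{1-\alpha_2^{r+1}}\le\frac{1-q}{1-\alpha_2}=\frac1{1-c}.$$

Hence $\sigma u_i^r\ge a\sqrt{1-c}/8\ge4\tau$.

(4) We have $\phi(8\tau\epsilon)=8\tau/(1+8\tau)\ge4\tau$. ∎

### A.2 Proof Details

Consider one visit that satisfies (4) and starts with $\|\pi^0\|_\infty\le3\tau$. Define the votes by $\sigma_i=h_i^0$. We show that the clusters become unanimous level by level, and that the visit ends with $\|\pi^R\|_\infty\le3\tau$ again.

Let $T_\ell=m^{2\ell+1}$. Set $T'_\ell=T_\ell$ for $\ell<K$ and $T'_K=R-1$. Let $W_\ell$ be (2) with the sum stopped at $\ell$.

**Conservation within clusters.** The eigenvalues of $W$ lie in $[0,1]$. Its spectral projections for eigenvalues below $1$ are $J_\ell-J_{\ell+1}$, each of maximum-row-sum norm at most $2$. Hence $\sum_{n\ge1}\|(I-W)W^n\|_\infty\le2K$, and Lemma A.2 gives $z^r=O(K)$.

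We have $J_\ell W_\ell=J_\ell$, $\|W-W_\ell\|_\infty\le4m^{-2\ell-2}$ and $W_K=W$. Summing the increments $-J_\ell(I-W)z^r$ of $J_\ell\pi^r$ therefore yields

$$J_\ell z^r=J_\ell(u^r+\pi^0)+O(\eta)\qquad(0\le r\le T'_\ell).\tag{5}$$

**Induction claim.** For every $C\in\mathcal P_\ell$, $i\in C$ and $T_\ell/2\le r\le T'_\ell$,

$$h_i^r=\sigma_C,\quad u_i^r=U_i(\sigma_C)+O(\eta),\quad z_i^r=\frac1{|C|}\sum_{j\in C}\big(U_j(\sigma_C)+\pi_j^0\big)+O(\eta).\tag{6}$$

In particular, $|z_i^r-\lambda\sigma_C|\le4\tau+O(\eta)$.

**Casting the votes.** For $\ell=0$, equation (5) says that $z^r=u^r+\pi^0+O(\eta)$ for $r\le m$. By Lemma A.3(3) and induction on $r$, we get $h_i^r=\sigma_i$ throughout this range. Lemma A.3(1) then gives (6). By Lemma A.3(4),

$$\sigma_i=\operatorname{sign}g_i\quad\text{whenever }|g_i|\ge8\tau\epsilon.\tag{7}$$

**Dynamics of one level.** Assume (6) at level $\ell-1$. Fix $C\in\mathcal P_\ell$ and put $s=T_{\ell-1}$. The argument uses only $h_i^r\in\{\pm1\}$ and $h_i^rz_i^r\ge0$, so by symmetry we may assume $\sigma_C=+1$.

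Say that client $i$ *flips* at time $l$ if $h_i^l\ne h_i^{l-1}$. We have

$$H_i^{r+1}-H_i^r=(1-p)\sum_{l=0}^rp^{r-l}(h_i^l-h_i^{l-1}),$$

and there are no flips in $(s/2,s]$. Define the contribution of later flips by

$$w_i^r=\frac{a(1-p)}{n_i}\sum_{l=s+1}^rp^{r-l}(h_i^l-h_i^{l-1}).$$

Lemmas A.2 and A.3(1) give

$$z^{r+1}=W_\ell(z^r+w^r)+\xi^r,\qquad\sum_{r=s}^{T'_\ell-1}\|\xi^r\|_\infty=O(\eta).\tag{8}$$

Indeed, earlier flips contribute $O(p^{s/2})$ in total, the errors in Lemma A.3(1) contribute $O(1/m)$, and replacing $W$ by $W_\ell$ contributes $O(\eta)$.

Write $W_\ell=\omega Q+(1-\omega)J_\ell$ with $\omega=1-m^{-2\ell}$. Every power of $Q$ is a convex combination of $J_0,\dots,J_{\ell-1}$. It is therefore stochastic, acts within each child of $C$, and has diagonal entries at least $1/N$. Let $y^l$ be the average of $z^l+w^l$ over $C$. On each child, for $s\le r'\le r\le T'_\ell$,

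$$z^r=(\omega Q)^{r-r'}z^{r'}+\sum_{l=r'}^{r-1}\Big[(\omega Q)^{r-l}w^l+(1-\omega)\omega^{r-1-l}y^l\mathbf 1\Big]+O(\eta).\tag{9}$$

**No client leaves the winning side.** Suppose that $r_*\in(s,T'_\ell]$ is the first time a client in $C$ flips from $+1$ to $-1$. Call this client $i$, and let $D$ be the child containing it.

For $s\le l<r_*$ we have $w^l\ge0$ on $C$. By the margin condition, the average of $z^s$ over $C$ is at least $\nu\lambda-4\tau-O(\eta)$. Averaging (8) over $C$ and using (3) gives

$$y^l\ge\nu\lambda/2\qquad(s\le l<r_*).\tag{10}$$

If $\sigma_D=+1$, then $z^s\ge\nu\lambda/2$ on $D$. Equations (9) and (10) give $z_i^{r_*}\ge\nu\lambda/2-O(\eta)>0$, a contradiction.

If $\sigma_D=-1$, let $r_1>s$ be the first flip time in $D$. Before $r_1$, the vector $w^l$ vanishes on $D$. Since $z^s$ is constant on $D$ up to $O(\eta)$, equation (9) shows that $z^{r_1}$ is too. One of its entries is nonnegative, so $z^{r_1}\ge-O(\eta)$ on $D$.

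Client $i$ flipped to $+1$ at some time $l\in[r_1,r_*)$, and then $w_i^l=2a(1-p)/n_i\ge a(1-p)$. Applying (9) from $r_1$ yields

$$z_i^{r_*}\ge\omega^{r_*-r_1}\frac{a(1-p)}N+(1-\omega^{r_*-r_1})\frac{\nu\lambda}2-O(\eta)>0.$$

This is again a contradiction. Hence $r_*$ does not exist, and both $w^l\ge0$ on $C$ and (10) hold up to time $T'_\ell$.

**Every client joins the winning side.** For $r\ge T_\ell/4$ we have $\omega^{r-s}\le e^{-m/8}$. So (9) gives $z^r\ge\nu\lambda/2-O(\eta)>0$ on $C$. Thus $h^r=+1$ on $C$ from that time on, and Lemma A.3(1) gives the second part of (6).

The vectors $w^l$ with $l\ge3T_\ell/8$ have total norm $O(p^{T_\ell/8})$ on $C$. Iterate (8) from $3T_\ell/8$, using $W_\ell^n=\omega^nQ^n+(1-\omega^n)J_\ell$. For $r\ge T_\ell/2$, this shows that $z^r$ is constant on $C$ up to $O(\eta)$. Equation (5) identifies the constant and proves (6).

The error constants in this last step come only from (5), (8) and the absence of flips. They do not grow with $\ell$.

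**End of the visit.** Apply (6) with $\ell=K$. Since $T_K\le R/m$, the average of $u_i^r$ over all clients and steps is within $\tau+O(\eta)\le\lambda/2$ of $\lambda\operatorname{Maj}(\sigma)$. Gossip preserves the average model, so this is the claimed update.

The entries of $\pi^0$ sum to zero. Hence (6) and Lemma A.2 give

$$\|\pi^R\|_\infty\le\|z^{R-1}-u^{R-1}\|_\infty\le2\tau+O(\eta)\le3\tau .$$

**Iterating over rounds.** The first visit to a block has $\pi^0=0$. Each later visit starts from the $\pi^R$ of the previous one, so the bound $3\tau$ propagates. By Lemma A.1, all gradients used in round $t$ are within a constant multiple of $\gamma$ of those at $\bar x^{[t]}$. For small $\gamma$ this implies (4). Since $\delta=10\tau\epsilon$, it also turns (7) into the stated condition on the votes. ∎

## Appendix B. Proofs of the Remaining Results in Sec. 4

### B.1 Proof of Corollary 4.5

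Consider one coordinate. The set $\{i:b_i\le\operatorname{med}(b)\}$ is winning. The set $\{i:b_i<\operatorname{med}(b)\}$ is not, so its complement is winning, because $\operatorname{Maj}$ is odd and monotone.

Take $2\lambda\gamma R\le\delta$. If $\bar x^{[t]}$ is at distance at least $\delta$ from $\operatorname{med}(b)$, Theorem 4.4 moves it toward that point by at least $\lambda\gamma R/2$, without overshooting. Otherwise it ends the round within $2\delta$ of that point. Inductively, all gradients are at most $2G/5+2\delta<G/2$, so the theorem continues to apply. This proves the limit.

For the second statement, start with the cluster $\{1,2,3\}$. At each further level, enlarge the current cluster of size $n$ by $\min\{\lfloor n/2\rfloor,N-n\}$ singletons. The margin is $1/3$ and $\{1,2\}$ is winning. Take $d=1$, $b_1=b_2=b=G/5$, and $b_i=0$ otherwise. Then

$$x^\star=\frac{2b}N,\qquad \zeta^2=\frac{2b^2}N\Big(1-\frac2N\Big),\qquad b-x^\star=\zeta\sqrt{\frac{N-2}2},$$

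and the recursive median is $b$. ∎

### B.2 Objectives with a Common Minimizer

**Lemma B.1.** *Let $e\in\{0,1\}^d$ have $\varrho d$ ones, with $0<\varrho<1$. Let $\theta\in(0,1)$ and $b\in(0,\infty]$. There is a $(1-\theta)$-strongly convex, $(1+\theta)$-smooth function $f$ minimized at $0$ with the following properties.*

1. *If $b<\infty$, $\varrho\le4/9$ and $\theta(1-3\chi)\ge\sqrt\varrho$, then $\nabla f(x)=x-be$ whenever $\|x-b\mathbf 1\|_\infty\le\chi b$.*
2. *If $b=\infty$, then $f$ is quadratic and $\nabla f(\mathbf 1)=\mathbf 1-(\theta/\sqrt\varrho)e$.*

*Proof.* The vectors $v_\pm=(\sqrt\varrho\,\mathbf 1\pm e)/2$ are orthogonal, with $\|v_\pm\|^2=\varrho d(1\pm\sqrt\varrho)/2$. Let $t_\pm(x)=\theta\langle v_\pm,x\rangle/\|v_\pm\|^2$, and let $[\cdot]_b$ denote clipping to $[-b,b]$. Define

$$\nabla f(x)=x+[t_-(x)]_b\,v_--[t_+(x)]_b\,v_+ .$$

In an orthonormal basis containing the directions $v_\pm$, this is the gradient of a separable function with curvatures in $[1-\theta,1+\theta]$.

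We have $t_\pm(\mathbf 1)=\theta/\sqrt\varrho$ and $v_+-v_-=e$, which proves (2). On the box in (1), Cauchy–Schwarz gives

$$t_\pm(x)\ge\frac{\theta b}{\sqrt\varrho}\Big(1-\chi\sqrt{\tfrac2{1-\sqrt\varrho}}\Big)\ge\frac{\theta b}{\sqrt\varrho}(1-3\chi)\ge b .$$

Both terms are therefore clipped to $b$. ∎

### B.3 Proof of Theorem 4.6

Index both clients and blocks by $\{0,1,2\}^K$. A level-$\ell$ cluster consists of the clients that share digits $\ell+1,\dots,K$. Let

$$S_k=\{i:i_l\ne k_l\text{ for all }l\}.$$

This set contains two of three branches at every level, so it is winning. Each client belongs to $S_k$ for a fraction $\varrho=(2/3)^K$ of the blocks.

For client $i$, apply Lemma B.1 with $e_k=\mathbb 1[i\in S_k]$, $b=G/4$ and $\chi=1/6$. On the box $\|x-b\mathbf 1\|_\infty\le G/24$,

$$\nabla_kf_i(x)=x_k-b\,\mathbb 1[i\in S_k].\tag{11}$$

These gradients are smaller than $G/2$. If $\bar x_k^{[t]}\le b-\delta$, then all of $S_k$ votes $-1$, and the coordinate increases. If $\bar x_k^{[t]}\ge b+\delta$, then everyone votes $+1$, and it decreases. Since $2\delta<G/24$, Theorem 4.4 makes the box invariant once $\gamma$ is small enough that $2\lambda\gamma R\le\delta$. On the box,

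$$\nabla_k\mathcal F(x)=x_k-\varrho b\ge\big(\tfrac56-\tfrac{16}{81}\big)b\ge G/8 .$$

Finally, take the largest permitted $G$ and the smallest permitted $m$. Then $m^{2K+2}=\exp(O(K^2))$. For a given large $R$, we may therefore choose $K=\Omega(\sqrt{\log R})$. ∎

### B.4 Proof of Theorem 4.7

Assume $x^\star=0$.

**One round.** Let $g$ be a coordinate of $\nabla f_i(\bar x^{[t]})$. By Lemma A.1, its values during round $t$ are within $\Delta=LC_1\gamma$ of $g$. Without BMA, the bias-corrected moments $\hat M,\hat V$ are convex combinations of these values and of their squares. Hence

$$|\hat M-g|\le\Delta,\qquad\big|\sqrt{\hat V}-|g|\big|\le\Delta,\qquad|u-\phi(g)|\le2\Delta/\epsilon.\tag{12}$$

With $\Phi=\frac1N\sum_i\phi(\nabla f_i)$, it follows that $\bar x^{[t+1]}=\bar x^{[t]}-\gamma R\,\Phi(\bar x^{[t]})+O(\gamma^2)$.

**A cubic potential.** For all real $y$ and $g$,

$$\big(\tfrac12y|y|+2\epsilon y\big)\phi(g)\ \ge\ P:=\tfrac12y^2-(g-y)^2.\tag{13}$$

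To see this, assume by symmetry that $y\ge0$. We always have $P\le y^2/2$, and $P\le-y^2/2$ if $g<0$. Thus $|g|P\le gy^2/2$. Also $P\le2yg$. Add $\epsilon$ times the latter inequality to the former, and divide by $|g|+\epsilon$.

Let $\Psi(x)=\frac{\bar\mu^2}6\|x\|_3^3+\epsilon\bar\mu\|x\|^2$. The gradient of $f_i-\frac{\bar\mu}2\|\cdot\|^2$ is $\theta\bar\mu$-Lipschitz, so

$$\|\nabla f_i(x)-\bar\mu x\|\le\theta\bar\mu\|x\|+\|\nabla f_i(0)\|.$$

Apply (13) with $y=\bar\mu x_j$, sum over coordinates and average over clients. Minkowski's and Young's inequalities give

$$\langle\nabla\Psi(x),\Phi(x)\rangle\ge\tfrac12\bar\mu^2\|x\|^2-(\theta\bar\mu\|x\|+\zeta)^2\ge\tfrac\Gamma2\bar\mu^2\|x\|^2-\zeta^2/\Gamma .$$

**Descent.** Taylor expansion of $\Psi$ over one round has remainder $O(\gamma^2)(1+\|\bar x^{[t]}\|^2)$. For small $\gamma$,

$$\Psi(\bar x^{[t+1]})\le\Psi(\bar x^{[t]})-\gamma R\big(\tfrac\Gamma4\bar\mu^2\|\bar x^{[t]}\|^2-\zeta^2/\Gamma\big)+O(\gamma^2).$$

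Summing over $t$ proves (i).

**Sharpness.** Let $\theta=\frac{\kappa-1}{\kappa+1}$, so that $\theta^2>1/2$. Choose $N=d=2n+1$ with $\varrho=(n+1)/N<\theta^2$. Give client $i$ the quadratic of Lemma B.1(2), with $e$ the indicator of $\{i,\dots,i+n\}$ modulo $N$. In every coordinate, $n+1$ of the gradients $\nabla f_i(\mathbf 1)$ are negative and $n$ are positive.

For a small fixed $\chi>0$, these signs persist on $\{\|x-s\mathbf 1\|_\infty\le\chi s\}$, with magnitudes $\Omega(s)$. There the first two bounds in (12) give $u=\operatorname{sign}g+O(1/s)$, uniformly for $\gamma\le1$. For large $s$, one round therefore adds $\frac{\gamma R}N(\mathbf 1+e')$ with $\|e'\|_\infty\le\chi$. The new point lies in the same set with $s$ replaced by $s+\gamma R/N$. Induction proves (ii). ∎

## Appendix C. Proof of Theorem 5.1

Use the sets $S_k$ of Appendix B.3 with $K=2$, so that $\varrho=4/9$. Apply Lemma B.1 with $\theta=41/61$, $b=10^{-3}$ and $\chi=1/400$. Its hypothesis holds, and the instance is $5.1$-aligned. Theorem 4.7 gives the claim without BMA.

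Now let BMA be on, and let $\bar x^{[t]}$ lie in the stated box. For small $\gamma$, Lemma A.1 keeps all local models of this round in the region where (11) holds. There $|g_i^r|\le0.00101$.

**Response.** Here $p=0.81$. For $r\ge1$, define

$$v_r^2=\frac{0.999}{1.999}\cdot\frac{1-0.999^{2r}}{1-0.999^{r+1}},\qquad k_r=\frac{0.09}{(1-0.9^{r+1})v_r},\qquad\tilde u_i^r=k_r\sum_{l=0}^{r-1}p^{r-1-l}h_i^l .$$

Then $0.7\le v_r\le1$, $k_r\le0.677$ and $|\tilde u_i^r|\le1.3$. The gradients and $\epsilon$ change the numerator and the denominator of $u_i^r$ by at most $0.00102$ each. Hence $|u_i^r-\tilde u_i^r|\le0.004$.

**Reduction to two types.** Fix block $k$. The members of a triple always hold the same value, and the two triples meeting $S_k$ are symmetric. Call those two type 1 and the third type 2. Write $\bar u$ for the overall mean, and $\Delta u$ for the type-1 mean minus the type-2 mean. With $Y^r=-3\Delta\pi^r$, Lemma A.2 becomes

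$$z_{(1)}^r=\bar u^r+\tfrac19(\Delta u^r-Y^r),\quad z_{(2)}^r=\bar u^r-\tfrac29(\Delta u^r-Y^r),\quad Y^{r+1}=\tfrac13Y^r+\tfrac23\Delta u^r.\tag{14}$$

Assume $|Y^0|\le0.01$, which holds at the first visit.

**Step 0.** The four members of $S_k$ share a value $u_i^0=\varphi\in(-1,1)$. The other clients have $u_i^0$ within $10^{-4}$ of $1$. Up to errors below $0.003$,

$$z_{(1)}^0=\frac{13+14\varphi}{27},\qquad z_{(2)}^0=\frac{19+8\varphi}{27}.$$

So type 2 has $h^0=+1$. Let $\sigma$ be the sign $h^0$ of type 1. Then $\sigma=+1$ if $\varphi>-0.92$, and $\sigma=-1$ if $\varphi\le-0.99$.

**Later steps.** We show by induction that $h_i^r=\sigma$ for all $i$ and all $r\ge1$. Given this at earlier steps, $\Delta\tilde u^r$ equals $0$ if $\sigma=+1$, and $-2k_rp^{r-1}$ if $\sigma=-1$. Also $\Delta u^0=\frac23(\varphi-1)$ up to $10^{-4}$. Thus $\Delta u^r$ and $Y^r$ lie in $[-1.37,0.01]$, and (14) gives $|z_i^r-\bar u^r|<0.31$.

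- If $\sigma=+1$, the mean of $\tilde u^r$ is $k_r(1-p^r)/0.19\ge9/19$.
- If $\sigma=-1$ and $r\ge2$, the mean of $-\tilde u^r$ is $k_r\big(\frac{1-p^{r-1}}{0.19}+\frac13p^{r-1}\big)$. This exceeds $0.42$ for $r=2$. It is at least $9/19$ for $r\ge3$, because then $p^{r-1}\le0.9^{r+1}$.
- If $\sigma=-1$ and $r=1$, then $\varphi\le-0.92$ and $0.669<k_1<0.671$. Hence $Y^1\in[-0.90,-0.84]$, $\Delta u^1\in[-1.35,-1.33]$ and $\bar u^1<-0.21$. Here (14) gives the better bound $|z_i^1-\bar u^1|<0.12$.

In each case $\sigma z_i^r>0$, which completes the induction.

**End of the visit.** For $r\ge38$ we have $|\Delta u^r|\le0.008+1.36\,p^{37}<0.009$. Hence $|Y^{48}|\le0.009+1.37\cdot3^{-10}<0.01$, and the next visit starts under the same hypothesis.

Moreover, $\sigma\sum_r\bar u^r\ge-1+46\cdot0.41>0$, so $\bar x_k$ moves in direction $-\sigma$. For small $\gamma$, if $\bar x_k\le b-1.1\cdot10^{-6}$, then $\varphi\le-100/101$ and the coordinate increases. If $\bar x_k\ge b+1.1\cdot10^{-6}$, then $\varphi>0$ and it decreases. Each move is $O(\gamma)$, so the box is invariant. ∎
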